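\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\tr}{\mathrm{tr}}

\title{Exact Type II Recovery with Arbitrary Dictionaries\\ and Bounded Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Type II (empirical Bayesian) estimation in the sparse linear model can be implemented by reweighted $\ell_1$ minimization. Wipf and Wu proved that a modified version of this procedure recovers sparse vectors from clustered dictionaries that violate restricted isometry conditions. Their theorem needs sufficiently tight clusters, no more columns in the active clusters than there are measurements, and weights raised to an unspecified power. We prove a recovery theorem for arbitrary dictionaries using the standard Type II exponent, with the regularization parameter set so that the model has $D$ effective degrees of freedom. Apart from linear independence of small sets of columns, the only hypothesis is $D>2\chi$, where $\chi$ is a sparsity count that charges for cancellation among the true coefficients. The iteration then reaches the exact solution in finitely many steps. For example, with randomly oriented clusters of any shape, size and radius, $O(s\log(m/s))$ measurements recover all vectors with $s$ nonzeros in distinct clusters. A seeded variant covers the hypotheses of Wipf and Wu and extends them to large clusters. With arbitrary noise, we match the residual of a sparse vector to any accuracy using $O(\chi)$ nonzeros. This replaces the restricted condition number in the best known general guarantee for sparse least squares by a factor that is never larger and can be arbitrarily smaller.
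\end{abstract}

\section{Introduction}

Consider observations of the form
\begin{equation}\label{eq:model}
y=\Phi x_0+\xi ,
\end{equation}
where the dictionary $\Phi\in\R^{n\times m}$ has unit-norm columns $\phi_i$, the vector $x_0\neq0$ has support $S$ of size $s$, and $\xi$ is noise. Until Section \ref{sec:noise} we take $\xi=0$. Type II methods such as sparse Bayesian learning \cite{Tipping} assign each coefficient a Gaussian prior and fit the prior variances by marginal likelihood. The fit can be computed through a sequence of weighted $\ell_1$ problems \cite{WN,WRN}. Because the weights depend on the dictionary, they can compensate for correlated columns \cite{Wipf11}.

Wipf and Wu \cite[Theorem 2]{WW} gave a recovery guarantee of this kind. They start from a dictionary $A$ for which $\ell_1$ minimization recovers all $d$-sparse vectors. Column $a_j$ is replaced by a cluster of $m_j$ columns within distance $\epsilon$ of it, in such a way that every $n$ columns of the resulting $\Phi$ are independent. Let $\Omega_0$ index the \emph{active} clusters, those that meet $S$. Suppose that $|\Omega_0|\le d$, that $\sum_{j\in\Omega_0}m_j\le n$, that the coefficients in each active cluster have nonzero sum, and that $\epsilon$ is sufficiently small. Then reweighted $\ell_1$ minimization with weights
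\begin{equation}\label{eq:eta}
\eta_i(x;\alpha,q)=\left[\phi_i^T\left(\alpha I+\Phi\,\mathrm{diag}[x]^2\Phi^T\right)^{-1}\phi_i\right]^q
\end{equation}
recovers $x_0$ for some $q\ge1$ and some small $\alpha$. The marginal likelihood itself corresponds to $q=1/2$, and \cite{WW} leaves open when that exponent gives a guaranteed improvement over $\ell_1$.

We give a general sufficient condition for $q=1/2$. Section \ref{sec:dual} describes the iteration, whose only new ingredient is the rule for $\alpha$. Section \ref{sec:exact} establishes exact recovery for arbitrary dictionaries under a quantitative form of the nonzero-sum condition. Section \ref{sec:cluster} applies this to clusters that need be neither tight nor small, and then returns to the model of \cite{WW}. Section \ref{sec:noise} treats noise. All proofs are in the supplementary material after the references.

\section{Dual-Space View with Fixed Degrees of Freedom}\label{sec:dual}

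\textbf{\textit{Quantities in $\gamma$-Space}}: Let $\gamma\succeq0$ hold the prior variances in units of the noise variance, and put $\Gamma=\mathrm{diag}[\gamma]$. Define
\begin{equation}
\Sigma(\gamma)=I+\Phi\Gamma\Phi^T,\qquad
w_i(\gamma)=\left(\phi_i^T\Sigma^{-1}\phi_i\right)^{1/2},\qquad
\df(\gamma)=\tr\left(I-\Sigma^{-1}\right)=\sum_i\gamma_iw_i^2 .
\end{equation}
The last quantity is the usual effective number of degrees of freedom. The link to $x$-space is the standard identity \cite{WRN}
\begin{equation}\label{eq:dual}
v^T\Sigma^{-1}v=\min_x\ \|v-\Phi x\|^2+\sum_i x_i^2/\gamma_i ,
\end{equation}
where $\gamma_i=0$ forces $x_i=0$. Unmarked vector norms are Euclidean, and $|\Sigma|$ is the determinant.

\medskip\noindent
\textbf{\textit{Updates in $x$-Space}}: Fix an integer $D\ge1$ and set $w^{(0)}=\mathbf 1$. For $k=1,2,\ldots$ compute
\begin{equation}\label{eq:lp}
x^{(k)}\in\arg\min_{x:\ \Phi x=y}\ \sum_i w_i^{(k-1)}|x_i| ,
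\end{equation}
choosing a basic solution, that is, one supported on independent columns. Stop if $\|x^{(k)}\|_0\le D$. Otherwise set
\begin{equation}\label{eq:update}
\gamma_i^{(k)}=\frac{|x_i^{(k)}|}{\alpha_k\,w_i^{(k-1)}},\qquad w^{(k)}=w(\gamma^{(k)}),\qquad
\text{with $\alpha_k>0$ chosen so that }\df(\gamma^{(k)})=D .
\end{equation}
There is exactly one such $\alpha_k$, because $\df$ falls strictly from $\|x^{(k)}\|_0$ to $0$ as $\alpha_k$ grows.

Apart from the choice of $\alpha_k$, this is the Type II iteration of Wipf and Nagarajan \cite{WN}. Tying a smoothing parameter to a target sparsity is an idea from reweighted least squares \cite{DDFG}, where a sorted coefficient magnitude is used. Degrees of freedom suit correlated dictionaries because nearly parallel columns count as one until their variances are large enough to tell them apart.

\section{Maximally Sparse Estimation with Arbitrary Dictionaries}\label{sec:exact}

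With $q=1/2$, a nonzero cluster sum is not enough. Take $A=I_n$ with $n\ge3$, and add to the first cluster the column $\phi=\sqrt{1-\epsilon^2}\,e_1+\epsilon(0,1,\ldots,1)^T/\sqrt{n-1}$. The signal $y=(n+1)e_1-n\phi$ meets the hypotheses of \cite{WW}. For small $\epsilon$ the $\ell_1$ solution uses only the columns of $I_n$. There $\eta(x;0,1/2)$ gives weight $1/|y_l|$ to $e_l$ and weight $\|v\|$ to $\phi$, where $v_l=e_l^T\phi/y_l$. As $\epsilon\to0$ we have $v\to(1,-1/n,\ldots,-1/n)$. Hence $|\sum_lv_l|<\|v\|$, and the iteration never moves.

The size of the cancellation therefore matters. We measure it as follows, writing $P_U^\perp$ for the projector onto the orthogonal complement of the columns indexed by $U$.

\begin{defn}
\emph{Effective Sparsity:} Positive numbers $(\rho_i)_{i\in S}$ are \emph{admissible} at order $D$ if
\begin{equation}\label{eq:adm}
\sum_{i\in S}\frac{1}{\rho_i}\,\big\|P_U^\perp\phi_i\,x_{0,i}\big\|^2\ \le\ \Big\|\sum_{i\in S}P_U^\perp\phi_i\,x_{0,i}\Big\|^2
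\qquad\text{for all }|U|\le D .
\end{equation}
The effective sparsity $\chi_D(x_0)$ is the infimum of $\sum_i\rho_i$ over admissible choices, and is infinite if there are none.
\end{defn}

If every Gram matrix of at most $D+s$ columns has smallest eigenvalue at least $\theta$, then $\rho_i=1/\theta$ is admissible. Since the columns have unit norm, this gives
\begin{equation}\label{eq:kappa}
\chi_D(x_0)\le s\,\kappa_{D+s},
\end{equation}
where $\kappa_r$ is the restricted condition number of $\Phi^T\Phi$ on $r$-sparse vectors. The gap in (\ref{eq:kappa}) can be arbitrarily large. A true column that is nearly spanned by other columns makes $\kappa$ huge, but its term on the left of (\ref{eq:adm}) shrinks accordingly.

\begin{thm}\label{thm:main}
Let $\Phi$ be any dictionary in which every set of at most $D+1$ columns is independent, and let $y=\Phi x_0$. If $\chi=\chi_D(x_0)<D/2$, then the iteration (\ref{eq:lp})--(\ref{eq:update}) stops at $x_0$, which is the unique sparsest solution. The number of linear programs solved is at most
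\[
1+\frac{1+2\log(\|y\|/\Delta)}{\log\left(D/(2\chi)\right)},
\]
where $\Delta$ is the smallest nonzero value of $\|P_U^\perp y\|$ over $|U|\le D$.
\end{thm}

Theorem \ref{thm:main} assumes no cluster structure, no eigenvalue bound, and no accuracy of the initial $\ell_1$ solution. Since $\Delta^2$ is a ratio of Gram determinants, $\log(\|y\|/\Delta)$ is polynomial in the input length for rational data. If $\chi$ is unknown, one can run all values $D<n$ side by side and keep the sparsest output.

The nearest earlier conditions come from greedy methods. They include the submodularity ratio of Das and Kempe \cite{DK}, the signal-dependent inequalities of Livshitz and Temlyakov \cite{LT}, and the $\ell_1$-representations of Kelner et al.\ \cite{KKMR23}. The inequalities of \cite{LT} do not rescale columns after projection, so they deteriorate when a true column has a near duplicate. The usual analysis of forward regression \cite{Nat,DK} does apply under (\ref{eq:adm}), but it needs about $\chi\log(\|y\|^2/\Delta^2)$ columns. A similar logarithm of the accuracy enters the sample size in \cite{KKMR23}. For exact recovery this factor is decisive, because $\Delta\to0$ as clusters tighten and the column count eventually exceeds $n$. In Theorem \ref{thm:main} the logarithm affects only the running time.

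\section{Clustered Dictionaries}\label{sec:cluster}

The restriction $\sum_{j\in\Omega_0}m_j\le n$ cannot be dropped without some replacement, short of solving all sparse recovery problems. Indeed, take any dictionary, shrink all directions orthogonal to a generic vector, and rescale the columns. This produces a single tight cluster with nonzero coefficient sum and leaves the supports of all solutions unchanged. Effective sparsity is a suitable replacement, and it can be bounded one cluster at a time.

\medskip\noindent
\textbf{\textit{Clusters of Any Size and Radius}}: Partition the columns into clusters $C_j$. Write $\Phi_j$ and $v_{[j]}$ for the corresponding parts of $\Phi$ and of a vector $v$.

\begin{defn}
\emph{Separated Clusters:} The partition is $(r,\beta)$-separated if $\sum_j\|\Phi_jv_{[j]}\|^2\le\beta\|\Phi v\|^2$ whenever $\|v\|_0\le r$.
\end{defn}

This condition limits cancellation between clusters and puts no constraint on the geometry within one.

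\begin{thm}\label{thm:cluster}
Suppose the partition is $(D+s,\beta)$-separated. Let $\chi^{(j)}$ be the effective sparsity of order $D$ of $x_{0[j]}$ in the dictionary $\Phi_j$ alone. Then
\[
\chi_D(x_0)\le\beta\sum_{j\in\Omega_0}\chi^{(j)} .
\]
Moreover, with $s_j=\|x_{0[j]}\|_0$ and $\sigma_j=\sum_{i\in C_j}x_{0,i}$, the following bounds hold.
\begin{enumerate}
\item[(a)] If $s_j=1$, then $\chi^{(j)}\le1$ for a cluster of any shape, size and radius.
\item[(b)] Let the cluster consist of columns $\sqrt{1-\epsilon^2}\,a+\epsilon u_i$, where $0<\epsilon\le1$ and $a,u_i$ are unit vectors with $u_i\perp a$. Suppose $\|\sum_iv_iu_i\|^2\ge\theta\|v\|^2$ for all $(D+s)$-sparse $v$. Then, for every $\epsilon$ and every cluster size,
\[
\chi^{(j)}\le s_j\max\left\{4/\theta,\ \|x_{0[j]}\|^2/\sigma_j^2\right\}.
\]
\item[(c)] If the nonzero entries of $x_{0[j]}$ are independent centered Gaussians, then for a cluster of any shape and radius, $\chi^{(j)}\le s_j^4\,4^{m_j}/\delta^2$ with probability at least $1-\delta$.
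\end{enumerate}
\end{thm}

\begin{cor}\label{cor:random}
Take arbitrary clusters of unit vectors in $\R^n$, with $m$ vectors in total. Apply an independent, uniformly random orthogonal map to each cluster. If $r\le m$ and $n\ge144\,r\log(em/r)$, the result is $(r,4)$-separated with probability at least $1-2e^{-n/144}$.

Suppose further that $r=10s$ and that within each cluster every set of at most $r$ columns is independent. On the same event, the iteration with $D=9s$ recovers every vector that has at most $s$ nonzeros, no two in the same cluster.
\end{cor}

The same order of measurements suffices for clusters of type (b) with any number of active columns, provided $1/\theta$ and $\|x_{0[j]}\|/|\sigma_j|$ are bounded.

Corollary \ref{cor:random} covers cases outside the reach of both $\ell_1$ and \cite{WW}. Let each cluster consist of a center $a$ and the $n$ columns $\sqrt{1-\epsilon^2}\,a+\epsilon u_i$, where the $u_i$ form a regular simplex in $a^\perp$. A single cluster already has more than $n$ columns. If $x_0$ is positive on two centers, optimality for $\ell_1$ requires a vector $p$ with $p^Ta=1$ at both and $p^T\phi_i\le1$ for all $i$. This forces $p^Tu_i\le\epsilon$, and so $\|p-a\|\le(n-1)\epsilon$ at both centers. That is impossible for small $\epsilon$.

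Earlier methods for clustered designs first group the columns \cite{BRGZ,GY}, or construct a thresholding scheme from the cluster decomposition under isometry conditions on its components \cite{Xin}. Other guarantees for ill-conditioned designs use a known graph of small treewidth \cite{KKMR21}, few outlying eigenvalues \cite{KKMR23}, or a random support \cite{CMS}. Here the algorithm is never given the partition, and every cluster may contain arbitrarily many near-dependencies.

\medskip\noindent
\textbf{\textit{The Model of Wipf and Wu}}: When $\epsilon$ is small, the dependence on $\|x_{0[j]}\|/|\sigma_j|$ can be removed by a seeding step. Let $x^{(1)}$ be an $\ell_1$ solution and $d_0=|\Omega_0|$. Starting from $U=\emptyset$, add $d_0$ times an index maximizing $|x_i^{(1)}|\,\|P_U^\perp\phi_i\|$, and call the result $U_0$. Giving these columns infinite variance makes the Type II weights $w_i=\|P_{U_0}^\perp\phi_i\|$. Keep the columns in $J=\{i:w_i\le2\epsilon\}$; this threshold plays the role of the large exponent in (\ref{eq:eta}).

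The \emph{reduced problem} has data $P_{U_0}^\perp y$ and columns $P_{U_0}^\perp\phi_i/w_i$ for $i\in J\setminus U_0$. Its target is the vector $x_0'$ with entries $w_ix_{0,i}$. If $d_0$ and $\epsilon$ are unknown, there are at most $nm$ pairs $(U_0,J)$ to try.

\begin{thm}\label{thm:seed}
Let $A$ have rank $n$ and unit columns, and suppose every $d$-sparse vector is the unique $\ell_1$ solution for its data. Fix cluster sizes and a vector $x_0$ with $d_0\le d$ and $\sigma_j\ne0$ for all $j\in\Omega_0$. There is an $\epsilon_0>0$ with the following property. Let the columns of $\Phi$ lie within $\epsilon\le\epsilon_0$ of their centers, with every $n$ of them independent. Then $U_0$ contains one column of each active cluster, and $J$ is the union of the active clusters. The iteration applied to the reduced problem reaches $x_0'$, which determines $x_0$, if either
\[
\text{(i)}\ \ \sum_{j\in\Omega_0}m_j\le n,\qquad\text{or}\qquad\text{(ii)}\ \ 2\chi_D(x_0')<D<n-d_0 .
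\]
\end{thm}

Case (i) is the regime of \cite{WW}, included to show that the seeded variant retains it. Case (ii) is new. It has no bound on cluster sizes, and it involves only the active clusters. For separated clusters of type (b), with both conditions taken at order $D+s+d_0$, we obtain $\chi_D(x_0')\le4\beta s/\theta$ however small the nonzero sums are.

\section{Noisy Observations}\label{sec:noise}

Now let $\xi$ in (\ref{eq:model}) be arbitrary. Start from $\gamma^{(0)}=0$. With $w=w(\gamma^{(k-1)})$, replace (\ref{eq:lp})--(\ref{eq:update}) by
\begin{equation}\label{eq:noisy}
x^{(k)}\in\arg\min_x\ \|y-\Phi x\|^2+\frac1D\Big(\sum_iw_i|x_i|\Big)^2,\qquad
\tilde\gamma_i^{(k)}=\frac{D\,|x_i^{(k)}|}{w_i\sum_lw_l|x_l^{(k)}|},\qquad
\gamma^{(k)}=t_k\tilde\gamma^{(k)} .
\end{equation}
Here $t_k$ is the largest number in $(0,1]$ for which $\df(\gamma^{(k)})\le D$, and $\tilde\gamma^{(k)}=0$ if $x^{(k)}=0$. No estimate of the noise level is used. After $K$ iterations, convert each $2\tilde\gamma^{(k)}$ to a sparse vector by the deterministic rounding of Lemma \ref{lem:round}. Return the vector $\hat x$ with the smallest residual.

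\begin{thm}\label{thm:noise}
For every $\Phi$ and $y$, the output satisfies $\|\hat x\|_0\le24D+2$. For every $x_0$ with $\chi_D(x_0)\le D/90$, it also satisfies
\[
\|y-\Phi\hat x\|^2\le\|y-\Phi x_0\|^2+2^{-K}\|y\|^2 .
\]
\end{thm}

Axiotis and Sviridenko \cite{AS} attain the residual of an $s$-sparse vector, to any additive accuracy, with $O(s\kappa)$ nonzeros. By (\ref{eq:kappa}), Theorem \ref{thm:noise} implies a bound of that order for least squares. It also gives $O(s)$ nonzeros in the setting of Corollary \ref{cor:random}, where $\kappa$ is unbounded. Lin, Mirrokni and Woodruff \cite{LMW} show, under a form of the small-set expansion hypothesis, that no polynomial-time method achieves $O(s\kappa^{1-c})$ for a fixed $c>0$. Under that hypothesis, a polynomial improvement on \cite{AS} has to use a finer parameter than $\kappa$, as Theorem \ref{thm:noise} does.

\section{Conclusion}

Holding the degrees of freedom fixed makes Type II reweighting converge to the sparsest solution under a condition on cancellation alone. This extends the theorem of Wipf and Wu to the standard exponent, to large and wide clusters, and to dictionaries with no clusters. The guarantee still depends on the signal. In particular, like \cite{WW}, it does not cover coefficients that sum to zero inside a very tight cluster.

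\appendix
\section*{Supplementary Material}

\section{Two Lemmas}

The first lemma passes from the projections in (\ref{eq:adm}) to the Type II weights. Given $\gamma$, let $B=\Phi\Gamma^{1/2}$ and draw a random set of columns $T$ from the determinantal distribution
\[
\Pr(T)=|B_T^TB_T|\,/\,|I+B^TB| .
\]
Note that $T$ lies in the support of $\gamma$. The identity $\E P_T^\perp=\Sigma^{-1}$ below is known \cite[Lemma 5]{DKM}. We need a truncated version, so we derive both.

\begin{lem}\label{lem:dpp}
Suppose $\df(\gamma)\le D$. Then $\E P_T^\perp=\Sigma^{-1}$ and $\Pr(|T|\le D)\ge1/2$. If $\chi_D(x_0)$ is finite, then with $y_0=\Phi x_0$,
\begin{equation}\label{eq:key}
\Big(\sum_iw_i(\gamma)\,|x_{0,i}|\Big)^2\le2\chi_D(x_0)\ y_0^T\Sigma^{-1}y_0 .
\end{equation}
\end{lem}

\begin{proof}
The generating function of $|T|$ is $|I+\tau B^TB|/|I+B^TB|$. So $|T|$ is a sum of independent Bernoulli variables with means $\nu_l/(1+\nu_l)$, where $\nu_l$ are the eigenvalues of $B^TB$. Its mean is $\df(\gamma)$. By \cite{JS}, a sum of independent Bernoulli variables with integer mean has that mean as a median. Adding further Bernoulli variables to bring the mean up to $D$ shows that $\Pr(|T|\le D)\ge1/2$.

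Let $v$ be a unit vector and $\bar B=(I-vv^T)B$. Computing the Gram determinant of $[B_T,v]$ in two orders gives
\[
|B_T^TB_T|\ \|P_T^\perp v\|^2=|\bar B_T^T\bar B_T| .
\]
The sum of the right side over all $T$ is
\[
|I+\bar B^T\bar B|=|I+B^TB-B^Tvv^TB|=|I+B^TB|\ v^T\Sigma^{-1}v .
\]
This proves $\E P_T^\perp=\Sigma^{-1}$. It also shows that reweighting the law of $T$ by $\|P_T^\perp v\|^2$ gives the determinantal distribution of $\bar B$. Since $\bar B^T\bar B\preceq B^TB$, the mean size under that law is again at most $D$. The median bound therefore yields
\begin{equation}\label{eq:trunc}
v^T\Sigma^{-1}v\le2\,\E\left[\|P_T^\perp v\|^2\,\mathbf 1_{\{|T|\le D\}}\right].
\end{equation}

Let $(\rho_i)$ be admissible. Apply (\ref{eq:trunc}) to each $\phi_i$ and then use (\ref{eq:adm}):
\[
\sum_{i\in S}\frac{x_{0,i}^2w_i^2}{\rho_i}\le2\,\E\|P_T^\perp y_0\|^2=2\,y_0^T\Sigma^{-1}y_0 .
\]
Cauchy--Schwarz and the infimum over $(\rho_i)$ give (\ref{eq:key}).
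\end{proof}

\begin{lem}\label{lem:det}
Let $\gamma\succeq0$, $w=w(\gamma)$ and $x\ne0$. Put $c=\sum_iw_i|x_i|$ and $\tilde\gamma_i=D|x_i|/(c\,w_i)$. Then:
\begin{enumerate}
\item[(a)] $\sum_ix_i^2/\tilde\gamma_i=c^2/D$;
\item[(b)] $\log|\Sigma(\tilde\gamma)|\le\log|\Sigma(\gamma)|+D-\df(\gamma)$;
\item[(c)] $\df(\tilde\gamma)\le\df(\gamma)+D$;
\item[(d)] if $\df(t\tilde\gamma)=D$, then $|\Sigma(t\tilde\gamma)|\le t^D|\Sigma(\tilde\gamma)|$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) and the identity $\sum_i\tilde\gamma_iw_i^2=D$ follow by substitution. The function $\log|\Sigma(\cdot)|$ is concave with gradient $(w_i^2)$ at $\gamma$, which gives (b). Since $\df$ is nondecreasing and each $w_i$ is nonincreasing in $\gamma$, we have $\df(\tilde\gamma)\le\df(\gamma+\tilde\gamma)\le\sum_i(\gamma_i+\tilde\gamma_i)w_i^2$, which is (c). For (d), the derivative of $\log|\Sigma(\tau\tilde\gamma)|-D\log\tau$ with respect to $\log\tau$ is the increasing function $\df(\tau\tilde\gamma)-D$. So $\tau=t$ is a minimizer, and we compare it with $\tau=1$.
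\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Let $x$ be any solution of $\Phi x=y$ whose support $U$ has at most $D$ elements. Then $P_U^\perp y=0$, so (\ref{eq:adm}) gives $P_U^\perp\phi_i=0$ for all $i\in S$. Independence forces $S\subseteq U$ and then $x=x_0$. It remains to show that the iteration stops within the stated number of steps.

For each $k$ at which it has not stopped, write $\Sigma_k=\Sigma(\gamma^{(k)})$ and define
\[
M_k=\sum_i\frac{(x_i^{(k)})^2}{\gamma_i^{(k)}},\qquad V_k=M_k\,|\Sigma_k|^{1/D}.
\]
Since $\Phi x^{(k)}=y$, identity (\ref{eq:dual}) gives $y^T\Sigma_k^{-1}y\le M_k$.

\emph{Contraction.} Suppose the iteration does not stop at $k+1$ either, and let $c=\sum_iw_i^{(k)}|x_i^{(k+1)}|$. Because $x_0$ is feasible in (\ref{eq:lp}), Lemma \ref{lem:dpp} gives $c^2\le2\chi M_k$. Form $\tilde\gamma$ from $\gamma^{(k)}$ and $x^{(k+1)}$ as in Lemma \ref{lem:det}. Then $\gamma^{(k+1)}=t\tilde\gamma$ for some $t>0$, and $\df(\gamma^{(k)})=\df(\gamma^{(k+1)})=D$. Parts (a), (d) and (b) give
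\[
V_{k+1}\le\frac{c^2}{tD}\cdot t\,|\Sigma(\tilde\gamma)|^{1/D}\le\frac{c^2}{D}\,|\Sigma_k|^{1/D}\le\frac{2\chi}{D}\,V_k .
\]

\emph{First step.} We have $w^{(0)}=w(0)$ and $\df(0)=0$, so the same computation gives $V_1\le e\|x^{(1)}\|_1^2/D$. Taking $U=\emptyset$ in (\ref{eq:adm}) and applying Cauchy--Schwarz shows that $\|x^{(1)}\|_1^2\le\|x_0\|_1^2\le\chi\|y\|^2$. Hence
\[
V_k\le\frac e2\Big(\frac{2\chi}{D}\Big)^k\|y\|^2 .
\]

\emph{Lower bound.} The support of $x^{(k)}$ consists of more than $D$ independent columns. So $y$ is not spanned by any $D$ of them. Draw $T$ as in Lemma \ref{lem:dpp} for $\gamma^{(k)}$. On the event $|T|\le D$ we have $\|P_T^\perp y\|\ge\Delta$, and therefore
\[
V_k\ge M_k\ge y^T\Sigma_k^{-1}y=\E\|P_T^\perp y\|^2\ge\Delta^2/2 .
\]
The last two displays imply $k\log(D/(2\chi))\le1+2\log(\|y\|/\Delta)$. \qed

\section{Proofs of Theorem \ref{thm:cluster} and Corollary \ref{cor:random}}

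\emph{The sum bound.} Choose admissible numbers $\rho_i$ within each active cluster. Let $|U|\le D$ and $U_j=U\cap C_j$. Then $P_U^\perp\Phi x_0=\Phi v$, where $v$ differs from $x_0$ only on $U$ and so is $(D+s)$-sparse. Thus
\[
\beta\|\Phi v\|^2\ge\sum_j\|\Phi_jv_{[j]}\|^2\ge\sum_j\|P_{U_j}^\perp\Phi_jx_{0[j]}\|^2
\ge\sum_j\sum_{i\in S\cap C_j}\frac{x_{0,i}^2\|P_{U_j}^\perp\phi_i\|^2}{\rho_i}.
\]
Since $\|P_{U_j}^\perp\phi_i\|\ge\|P_U^\perp\phi_i\|$, the numbers $\beta\rho_i$ are admissible for $x_0$.

For (a)--(c), write $x=x_{0[j]}$ and take $U\subseteq C_j$ with $|U|\le D$.

\emph{Part (a).} With a single term and $\rho_i=1$, (\ref{eq:adm}) is an equality.

\emph{Part (b).} Every $(D+s)$-sparse $v$ satisfies
\[
\|\Phi_jv\|^2\ge(1-\epsilon^2)\Big(\sum_iv_i\Big)^2+\epsilon^2\theta\|v\|^2 .
\]
If $U=\emptyset$, this gives $\|\Phi_jx\|^2\ge\min\{\sigma_j^2,\theta\|x\|^2\}$, while $\sum_ix_i^2\|\phi_i\|^2=\|x\|^2$. If $U$ contains some index $l$, it gives $\|P_U^\perp\Phi_jx\|^2\ge\epsilon^2\theta\sum_{i\notin U}x_i^2$. In that case $\|P_U^\perp\phi_i\|\le\|\phi_i-\phi_l\|\le2\epsilon$ for $i\notin U$, so $\rho_i=4/\theta$ suffices for all nonempty $U$. The constant choice $\rho_i=\max\{4/\theta,\|x\|^2/\sigma_j^2\}$ covers both cases.

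\emph{Part (c).} Let $g$ be a centered Gaussian, $b\in\R$ and $0<\tau\le1/2$. The event $|g+b|<\tau|g|$ fixes the sign of $g$ and confines $\log|g|$ to an interval of length $\log\frac{1+\tau}{1-\tau}\le3\tau$. The density $p$ of $g$ satisfies $|u|p(u)\le1/4$, so the event has probability at most $\tau$.

Fix $U$ and an active index $i$ with $P_U^\perp\phi_i\neq0$. The component of $P_U^\perp\Phi_jx$ along $P_U^\perp\phi_i$ has length $|x_i+b|\,\|P_U^\perp\phi_i\|$, where $b$ is independent of $x_i$. Take $\tau=\delta/(s_j2^{m_j})$. By a union bound, with probability at least $1-\delta$ we have $\tau|x_i|\,\|P_U^\perp\phi_i\|\le\|P_U^\perp\Phi_jx\|$ for all $i$ and $U$. Then $\rho_i=s_j/\tau^2$ is admissible. \qed

\medskip
\emph{Proof of Corollary \ref{cor:random}.} Fix a set of $r$ columns. Before rotating, choose an orthonormal basis for the span of its members in each cluster. After rotation these bases are independent uniform frames. They have the law of $G_j(G_j^TG_j)^{-1/2}$, where $G=[G_1,G_2,\ldots]$ is a standard Gaussian matrix with $n$ rows and at most $r$ columns. The smallest singular value of the concatenated frames is therefore at least the ratio of the smallest to the largest singular value of $G$.

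All singular values of $G$ lie within $\sqrt r+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ \cite{DS}. With $u=\sqrt n/6$ and $r\le n/144$, the ratio is at least $1/2$ except with probability $2e^{-n/72}$. There are at most $(em/r)^r\le e^{n/144}$ sets, and a union bound proves $(r,4)$-separation.

For the second claim, separation and independence within clusters make every $r\ge D+1$ columns independent. Theorem \ref{thm:cluster}(a) gives $\chi_D\le4s<D/2$, so Theorem \ref{thm:main} applies. \qed

\section{Proof of Theorem \ref{thm:seed}}

Consider any sequence of dictionaries as in the theorem with $\epsilon\to0$, and any choice of $\ell_1$ solutions. It suffices to prove the claims about $U_0$ and $J$ for all late terms of each such sequence. Let $\sigma$ be the vector of cluster sums of $x_0$, so that $y\to A\sigma$.

Choose one column per cluster to form matrices $A'\to A$. Since $A$ has rank $n$, there are vectors $\sigma'\to\sigma$ with $A'\sigma'=y$. Hence $\|x^{(1)}\|_1\le\|\sigma\|_1+o(1)$. Any limit point $x^*$ of $x^{(1)}$ has cluster sums $\sigma^*$ with
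\[
A\sigma^*=A\sigma,\qquad\|\sigma^*\|_1\le\|x^*\|_1\le\|\sigma\|_1 .
\]
Unique $\ell_1$ recovery gives $\sigma^*=\sigma$ and equality throughout. So $\|x^{(1)}_{[j]}\|_1\to|\sigma_j|$ for every $j$.

Unique recovery also implies that every set of at most $2d$ columns of $A$ is independent, and $2d\ge d_0+1$. Suppose the current $U$ has one column from each of some active clusters and nothing else. In those clusters $\|P_U^\perp\phi_i\|\le2\epsilon$. In all other clusters $\|P_U^\perp\phi_i\|$ stays bounded away from zero. The selection score thus tends to zero in represented and in inactive clusters. An unrepresented active cluster contains an entry with $|x_i^{(1)}|\ge|\sigma_j|/m_j-o(1)$, whose score stays bounded away from zero. By induction, $U_0$ has one column from each active cluster. The same bounds on $\|P_{U_0}^\perp\phi_i\|$ show that $J$ is the union of the active clusters.

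It follows that $x_0'$ solves the reduced problem, in which every set of at most $n-d_0$ columns is independent. If $x_0'=0$, the first linear program returns it. In case (i) all reduced columns are independent, so the first linear program again returns $x_0'$. In case (ii) Theorem \ref{thm:main} applies. The entries of $x_0$ on $U_0$ then follow from a linear system with independent columns. \qed

\medskip
For the bound stated after Theorem \ref{thm:seed}, note that condition (\ref{eq:adm}) for $x_0'$ at a set $U$ is condition (\ref{eq:adm}) for $x_0$ at $U\cup U_0$. This set meets every active cluster. Only the nonempty case in the proof of Theorem \ref{thm:cluster}(b) arises, so $\rho_i=4\beta/\theta$ is admissible.

\section{Proof of Theorem \ref{thm:noise}}

Write $Q(\gamma)=y^T\Sigma(\gamma)^{-1}y$. For a given $\gamma$, let $\mu$ be the minimizer in (\ref{eq:dual}) with $v=y$. Put $z=y-\Phi\mu$ and $M=\sum_i\mu_i^2/\gamma_i$, so that $Q(\gamma)=\|z\|^2+M$.

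\begin{lem}\label{lem:round}
If $\df(\gamma)\le D'$, then polynomially many arithmetic operations produce a vector $\hat x$ with $\|\hat x\|_0\le6D'+2$ and $\|y-\Phi\hat x\|^2\le Q(\gamma)$.
\end{lem}

\begin{proof}
If $M=0$, take $\hat x=0$. Otherwise let $\Psi$ be $\Phi$ with the row $\sqrt{3/M}\,z^T\Phi$ appended. Put $v=\Psi\mu$, $\gamma'=3\gamma$ and $N=(I+\Psi\Gamma'\Psi^T)^{-1}$. Identity (\ref{eq:dual}) for $\Psi$ gives $v^TNv\le M/3$. Eigenvalue interlacing gives $\tr(I-N)\le\df(3\gamma)+1\le3D'+1$. So the affine function
\[
H(N)=\frac{3\,v^TNv}{M}+\frac{\tr(I-N)}{3D'+1}
\]
is at most $2$.

Extend the definition of $N$ to $\gamma'\in[0,\infty]^m$ through the right side of (\ref{eq:dual}). Fix all variances but $\gamma_i'$, and let $N_0$ be the matrix at $\gamma_i'=0$. If $N_0\psi_i=0$, then $N$ does not depend on $\gamma_i'$. Otherwise
\[
N=N_0-\frac{N_0\psi_i\psi_i^TN_0}{1/\gamma_i'+\psi_i^TN_0\psi_i},
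\]
which traces a line segment. We can therefore move each $\gamma_i'$ in turn to $0$ or $\infty$ without increasing $H$.

At the end, $I-N$ is the projector onto the span of some columns of $\Psi$. Both terms of $H$ are nonnegative. Hence that span has dimension at most $6D'+2$, and $v^TNv\le2M/3$. Least squares on a basis chosen among those columns gives a vector $\hat x$ of the stated sparsity. For $g=\Phi(\mu-\hat x)$ it satisfies $\|g\|^2+(3/M)(z^Tg)^2\le2M/3$. Finally,
\[
\|y-\Phi\hat x\|^2=\|z\|^2+2z^Tg+\|g\|^2\le\|z\|^2+\frac M3+\frac3M(z^Tg)^2+\|g\|^2\le\|z\|^2+M .\qedhere
\]
\end{proof}

Now let $b=\|y-\Phi x_0\|^2$ and $F(\gamma)=Q(\gamma)-b$.

\emph{The $\ell_1$ step.} Take $\gamma=\gamma^{(k-1)}$, with $\mu,z,M$ as above, and put $R=\|\Phi(\mu-x_0)\|^2$. By (\ref{eq:dual}), $(\Phi x_0)^T\Sigma^{-1}\Phi x_0\le R+M$. Lemma \ref{lem:dpp} and Cauchy--Schwarz give, respectively,
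\[
\frac1D\Big(\sum_iw_i|x_{0,i}|\Big)^2\le\frac{R+M}{45},\qquad
\frac1D\Big(\sum_iw_i|\mu_i|\Big)^2\le\frac{\df(\gamma)\,M}{D}\le M .
\]
At $x=(\mu+14x_0)/15$, the objective in (\ref{eq:noisy}) is therefore at most
\[
\frac{\|z\|^2+14b}{15}-\frac{14R}{225}+\frac{2M}{225}+\frac{2(R+M)}{45}\ \le\ \frac{Q(\gamma)+14b}{15}.
\]
By (\ref{eq:dual}) and Lemma \ref{lem:det}(a), $Q(\tilde\gamma^{(k)})$ is at most the minimum of that objective. Thus
\begin{equation}\label{eq:step}
F(\tilde\gamma^{(k)})\le F(\gamma^{(k-1)})/15 .
\end{equation}

\emph{The rescaling step.} We claim that
\begin{equation}\label{eq:claim}
\min_{1\le k\le K}F(2\tilde\gamma^{(k)})\le2^{-K}\|y\|^2 .
\end{equation}
We may assume $F(2\tilde\gamma^{(k)})>0$ for all $k\le K$. Since $Q$ is nonincreasing in $\gamma$, all values of $F$ used below are then positive.

By (\ref{eq:dual}), $f(u)=F(\tilde\gamma^{(k)}/u)$ is a minimum of affine functions of $u$, so it is concave. As $f(1/2)>0$, we get $f(u)\le(2u-1)f(1)\le u^2f(1)$ for $u\ge1$. Taking $u=1/t_k$ and using (\ref{eq:step}) gives
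\[
F(\gamma^{(k)})\le\frac{F(\gamma^{(k-1)})}{15\,t_k^2}.
\]
Either $t_k=1$ or $\df(\gamma^{(k)})=D$. So Lemma \ref{lem:det}(b) and (d) give $|\Sigma(\gamma^{(k)})|\le(e\,t_k)^D|\Sigma(\gamma^{(k-1)})|$; this is also true if $x^{(k)}=0$. Each iteration thus multiplies $F(\gamma)\,|\Sigma(\gamma)|^{2/D}$ by at most $e^2/15<1/2$. Its initial value is at most $\|y\|^2$, and $|\Sigma|\ge1$. Hence $F(2\tilde\gamma^{(K)})\le F(\gamma^{(K)})\le2^{-K}\|y\|^2$, which proves (\ref{eq:claim}).

\emph{Rounding.} Lemma \ref{lem:det}(c) gives $\df(2\tilde\gamma^{(k)})\le2\,\df(\tilde\gamma^{(k)})\le4D$ for every $k$. Lemma \ref{lem:round} with $D'=4D$, together with (\ref{eq:claim}), proves the theorem. \qed

\end{document}
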